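\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\supp}{\sigma}
\newcommand{\non}{{\thicksim}}

\begin{document}

\title{Approximating Defeasible Logics: Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two theorems of Maher justify computing with the scalable defeasible logic $\DL(\pl)$
when the conclusions of $\DL(\partial)$ are wanted.
The logics agree on finite propositional theories in which no conflicted literal
depends on a conflicted or looping literal,
and $\DL(\pl)$ under-approximates $\DL(\partial)$ on $\partial$-decisive theories.
We give short proofs of both, from the inference rules alone.
The second follows from a single induction showing that, in any theory,
$\DL(\partial)$ never refutes a literal that $\DL(\pl)$ proves.
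The first was also stated for $\DL(\delta)$.
We prove that case when conflicts with facts are counted as conflicts,
and show that it can fail when they are not.

\keywords{defeasible logics \and approximation \and inference strength}
\end{abstract}

\section{Introduction}

Conventional defeasible logics, such as $\DL(\partial)$ and $\DL(\delta)$ \cite{TOCL01,TOCL10},
can dismiss an opposing rule by deriving that its body fails.
On large data sets these negative derivations are expensive.
The logic $\DL(\pl)$ of Maher et al.\ \cite{sdl} does without them,
but in general it draws different conclusions.
Maher \cite{approx} asked when it can nevertheless do the work of a conventional logic,
and gave two main answers.
His \emph{substitution theorem} (Theorem~3 of \cite{approx}) states that the three logics agree
on a finite propositional theory if no conflicted literal depends on a conflicted or looping literal.
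His \emph{containment theorem} (Theorem~4 of \cite{approx}) states that $+\pl \subseteq +\partial$
on every $\partial$-decisive theory.
We give simpler proofs of both, for team defeat and individual defeat together.
The only earlier proofs that we know are those in \cite{approx}.

There, containment is proved by taking a counterexample with a shortest $\DL(\pl)$ proof.
The argument uses decisiveness in its inductive step, and it imports two results:
the coherence of $\DL(\partial)$ \cite{TOCL10} and the inclusion $+\partial \subseteq +\lambda$ \cite{sdl}.
A more direct proof in the same paper needs $\Delta$-decisiveness as an extra hypothesis.
We use induction on proofs in the \emph{other} logic, and show that $-\partial q$ excludes $+\pl q$.
This statement needs no hypothesis on the theory, and containment is an immediate consequence.
Coherence of $\partial$ is neither used nor reproved,
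and $+\partial \subseteq +\lambda$ is one of the three cases of the induction.
Treating positive and negative tags together in this way follows the pattern
of the inclusion theorems of \cite{TOCL10,GM17}.

The proof of substitution in \cite{approx} divides the literals into three classes.
It rests on a lemma about conflict-free theories, a decisiveness theorem for hierarchical theories,
and the correspondence between hierarchies and loops.
We keep Maher's observation that the inference rules collapse in the absence of conflict,
but apply it only to the literals below a conflict.
After that, proofs pass from one logic to another by a change of tag.
Hierarchies and their decisiveness theorem are not needed.
One point in the statement needs care.
For $\DL(\delta)$, a fact opposing a rule must be counted as a conflict,
whereas the definition in \cite{approx} mentions only rules.
With facts counted we prove the entire statement.
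Without them we prove it for $\DL(\partial)$ and $\DL(\pl)$,
and give a counterexample for $\DL(\delta)$.

Section~\ref{sec:logics} sets out the inference rules.
Section~\ref{sec:equal} proves the substitution theorem and
Section~\ref{sec:contain} proves the containment theorem.
These two sections can be read in either order.

\section{Defeasible Logics} \label{sec:logics}

\subsection{Defeasible Theories}

A defeasible theory $D=(F,R,>)$ has a set $F$ of literals, called facts,
a set $R$ of rules, and an acyclic superiority relation $>$ on $R$.
Each rule $r$ has a finite set of literals $A(r)$ as its body and one literal as its head,
and is strict, defeasible, or a defeater.
We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones,
and $R_{sd}[q]$ for those that are strict or defeasible.
The complement of a literal $q$ is $\non q$.
Rules with variables stand for their ground instances.

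The following terms are from \cite{approx}.
The head of a rule \emph{depends} on each literal in its body, and dependency is closed under transitivity.
A literal $q$ is \emph{looping} if one of $q,\non q$ depends on one of $q,\non q$.
It is \emph{conflicted} if $R[q]$ and $R[\non q]$ are both non-empty.

\subsection{Defeasible Inference}

A proof is a finite sequence of conclusions $+d\,q$ or $-d\,q$, where $d$ is a tag and $q$ a literal.
Each line must satisfy the condition given for it below,
in which the conclusions mentioned are required to be earlier lines.
A conclusion $c$ occurring in some proof is a \emph{consequence} of $D$, written $D \vdash c$.
Let $C_d=\{q \mid D\vdash +d\,q\}$, and write $+d \subseteq +d'$ for $C_d \subseteq C_{d'}$.
For a set of literals $A$, we abbreviate ``$+d\,a$ for \emph{every} $a\in A$'' to $+d\,A$,
and ``$-d\,a$ for \emph{some} $a\in A$'' to $-d\,A$.

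All the logics have the same rules for strict inference.
\begin{tabbing}
xxxxxxx\=\kill
$+\Delta q$: \> $q\in F$, or $+\Delta A(r)$ for some $r\in R_s[q]$.\\
$-\Delta q$: \> $q\notin F$, and $-\Delta A(r)$ for every $r\in R_s[q]$.
\end{tabbing}

The rules for $d\in\{\partial,\delta\}$ \cite{TOCL10,relexp} have two parameters.
The first is the tag $e$ by which opposing rules are judged:
$e=\partial$ if $d=\partial$, and $e=\supp_\delta$ if $d=\delta$.
The second is the set $T(r)$ of rules that may defend a rule $r\in R_{sd}[q]$:
it is $R_{sd}[q]$ under team defeat, and $\{r\}$ under individual defeat.
\begin{tabbing}
xxxxxxx\=xxxx\=xxxxx\=\kill
$+d\,q$: \> (1) \> $+\Delta q$, or\\
\> (2) \> for some $r\in R_{sd}[q]$:\\
\>\> (2.1) \> $+d\,A(r)$, and\\
\>\> (2.2) \> $-\Delta\non q$, and\\
\>\> (2.3) \> for every $s\in R[\non q]$:\\
\>\>\> (2.3.1) $-e\,A(s)$, or\\
\>\>\> (2.3.2) $+d\,A(t)$ for some $t\in T(r)$ with $t>s$.\\[1ex]
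$-d\,q$: \> (1) \> $-\Delta q$, and\\
\> (2) \> for every $r\in R_{sd}[q]$:\\
\>\> (2.1) \> $-d\,A(r)$, or\\
\>\> (2.2) \> $+\Delta\non q$, or\\
\>\> (2.3) \> for some $s\in R[\non q]$:\\
\>\>\> (2.3.1) $+e\,A(s)$, and\\
\>\>\> (2.3.2) $-d\,A(t)$ for every $t\in T(r)$ with $t>s$.
\end{tabbing}
The support tag $\supp_\delta$ has the following rules.
\begin{tabbing}
xxxxxxx\=xxxx\=\kill
$+\supp_\delta q$: \> $+\Delta q$, or for some $r\in R_{sd}[q]$:\\
\>\> $+\supp_\delta A(r)$, and $-\delta A(s)$ for every $s\in R[\non q]$ with $s>r$.\\
$-\supp_\delta q$: \> $-\Delta q$, and for every $r\in R_{sd}[q]$:\\
\>\> $-\supp_\delta A(r)$, or $+\delta A(s)$ for some $s\in R[\non q]$ with $s>r$.
\end{tabbing}

In $\DL(\pl)$ \cite{sdl}, one computes $C_\Delta$ first, and then $C_\lambda$ by the rule
\begin{tabbing}
xxxxxxx\=\kill
$+\lambda q$: \> $q\in C_\Delta$, or for some $r\in R_{sd}[q]$: $+\lambda A(r)$ and $\non q\notin C_\Delta$.
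\end{tabbing}
The rules for $\pm\pl$ are those for $\pm d$, with $d=\pl$ and three tests replaced.\footnote{The
rule for $-\pl$ is not displayed in \cite{approx}.
We obtain it from $+\pl$ by strong negation \cite{flexf},
with non-membership in a closure becoming membership.
The $+\pl$ consequences do not depend on it.}
\begin{tabbing}
xxxxxxx\=xxxxxxxxxxxxxxxx\=\kill
\> (2.2) of $+\pl$ \> is $\non q\notin C_\Delta$.\\
\> (2.3.1) of $+\pl$ \> is $A(s)\not\subseteq C_\lambda$.\\
\> (2.3.1) of $-\pl$ \> is $A(s)\subseteq C_\lambda$.
\end{tabbing}

Under individual defeat the tags are written $\partial^*$, $\delta^*$, $\supp_{\delta^*}$ and $\pl^*$.
In view of (2.1), clause (2.3.2) then amounts to the usual $r>s$ in the positive rule,
and to its negation in the negative rule.
None of our arguments depends on the choice of $T(r)$, so we omit the stars in proofs.

Every condition is monotone in the earlier lines, and proofs can be concatenated.
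Hence each consequence satisfies its condition when this is evaluated on the set of all consequences.
Conversely, a conclusion is a consequence if finitely many consequences satisfy its condition.
This finiteness is automatic for $+\Delta$ and $+\lambda$,
and for all the rules when $D$ is finite and propositional.
We use these remarks without further mention.

\section{$\DL(\pl)$ as a Substitute} \label{sec:equal}

We say that $\DL(d)$ and $\DL(d')$ \emph{agree} on $D$ if, for all $q$,
$D\vdash +d\,q$ iff $D\vdash +d'q$, and $D\vdash -d\,q$ iff $D\vdash -d'q$.
Apart from the tag, the logics differ only in the three tests listed above.
We show that these tests give the same answers wherever they are reached.

\begin{theorem} \label{thm:equal}
Let $D$ be a finite propositional defeasible theory, and let $B$ be the set of literals
on which some conflicted literal depends.
Suppose that no literal in $B$ is conflicted or looping.
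\begin{enumerate}
\item
$\DL(\partial)$ and $\DL(\pl)$ agree on $D$, and so do $\DL(\partial^*)$ and $\DL(\pl^*)$.
\item
Suppose also that $\non a\notin F$ for every $a\in B$ with $R_{sd}[a]\neq\emptyset$.
Then $\DL(\delta)$ agrees on $D$ with the first pair, and $\DL(\delta^*)$ with the second.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, disregard $\delta$ and $\supp_\delta$ in what follows.
Members of $B$ depend only on members of $B$, and none depends on itself.
As $B$ is finite, we may use induction along dependency.

First, if all rules for a literal $a$ have their bodies in $B$, as is the case for $a\in B$, then
\begin{equation} \label{eq:strict}
D\vdash -\Delta a \iff a\notin C_\Delta. \tag{A}
\end{equation}
Indeed, once (\ref{eq:strict}) holds for the literals in those bodies,
the condition for $-\Delta a$ is the negation of the condition for $+\Delta a$.

Second, for $a\in B$ and $e\in\{\partial,\supp_\delta\}$,
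\begin{equation} \label{eq:low}
D\vdash +e\,a \iff a\in C_\lambda
\qquad\text{and}\qquad
D\vdash -e\,a \iff a\notin C_\lambda. \tag{B}
\end{equation}
If $R_{sd}[a]\neq\emptyset$ then $\non a$ has no rules, since $a$ is not conflicted.
So the clauses about $R[\non a]$ drop out, and (\ref{eq:strict}) applies to $\non a$ as well as to $a$.
By the induction hypothesis, the condition for $+\partial a$ therefore reads
\[
a\in C_\Delta, \text{ or for some } r\in R_{sd}[a]:\;
A(r)\subseteq C_\lambda \text{ and } \non a\notin C_\Delta,
\]
which says that $a\in C_\lambda$, and the condition for $-\partial a$ is its negation.
For $\supp_\delta$ the conjunct $\non a\notin C_\Delta$ is absent.
In part 2 it is true anyway, because $\non a$ has no rules and is not a fact.
This proves (\ref{eq:low}).

Now let $q$ be any literal.
Clauses (2.2) and (2.3.1) are reached only if $q$ has a rule.
In that case every rule for $\non q$ has a conflicted head, and so has its body in $B$.
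By (\ref{eq:strict}) and (\ref{eq:low}), these clauses, evaluated on the consequences of $D$,
have the same truth values in all the logics. So does clause (1).

Let $d$ and $d'$ be any two of $\partial,\delta,\pl$.
By induction along a proof in $\DL(d)$, each line $\pm d\,q$ gives a consequence $\pm d'q$ of the same sign:
the instances of (1), (2.2) and (2.3.1) that justify the line hold for $d'$ by the previous paragraph,
and those of (2.1) and (2.3.2) hold for $d'$ by the induction hypothesis.
\qed
\end{proof}

If facts are counted as rules with empty bodies in the definition of ``conflicted'',
then a literal violating the assumption of part 2 is a conflicted member of $B$, which is already excluded.
On that reading, Theorem~\ref{thm:equal} contains the whole substitution theorem of \cite{approx}.
If facts are not counted, the assumption cannot be dropped.

\begin{example} \label{ex:fact}
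Let $D$ have the single fact $\neg a$, an empty superiority relation, and the rules
\[
\Rightarrow a \qquad\qquad a\Rightarrow\neg q \qquad\qquad \Rightarrow q.
\]
Only $q$ and $\neg q$ are conflicted, $B=\{a\}$, and no literal is looping.
The fact gives $-\partial a$ and $a\notin C_\lambda$, so $+\partial q$ and $+\pl q$ are consequences.
The support rules take no account of an opposing fact, so $+\supp_\delta a$ is a consequence
and $-\supp_\delta a$ is not.
Hence $-\delta q$ is a consequence and $+\delta q$ is not.
The starred logics behave in the same way.
\end{example}

\section{$\DL(\pl)$ as an Under-approximation} \label{sec:contain}

The next theorem places no restriction on loops, conflicts, or the number of ground rules.

\begin{theorem} \label{thm:sound}
Let $D$ be a defeasible theory and $q$ a literal.
If $D\vdash -\partial q$ then $D\not\vdash +\pl q$.
The same holds for $\partial^*$ and $\pl^*$.
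\end{theorem}

\begin{proof}
We show, by induction along a proof in $\DL(\partial)$, that
\begin{center}
\begin{tabular}{l@{\quad}l}
(a) & a line $-\Delta q$ has $q\notin C_\Delta$;\\
(b) & a line $+\partial q$ has $q\in C_\lambda$;\\
(c) & a line $-\partial q$ has $q\notin C_{\pl}$.
\end{tabular}
\end{center}

(a) Here $q\notin F$, and by (a) no strict rule for $q$ has its body in $C_\Delta$.
So $q\notin C_\Delta$.

(b) Either $q\in C_\Delta$, or some $r\in R_{sd}[q]$ has $A(r)\subseteq C_\lambda$ by (b),
with $\non q\notin C_\Delta$ by (a).
This is the condition for $+\lambda q$.

(c) Clause (1) of $+\pl$ fails for $q$, by (a).
Each $r\in R_{sd}[q]$ satisfies one of the clauses (2.1)--(2.3) of $-\partial$,
and then the clause of $+\pl$ with the same number fails for $r$:
\begin{itemize}
\item
(2.1) gives $A(r)\not\subseteq C_{\pl}$, by (c);
\item
(2.2) gives $\non q\in C_\Delta$;
\item
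(2.3) gives $s\in R[\non q]$ such that $A(s)\subseteq C_\lambda$, by (b),
and $A(t)\not\subseteq C_{\pl}$ for every $t\in T(r)$ with $t>s$, by (c).
\end{itemize}
So $q\notin C_{\pl}$.
\qed
\end{proof}

Assertion (a) is the known coherence of $\Delta$,
and (b) is the inclusion $+\partial\subseteq+\lambda$ of \cite{sdl}.
It is (c) that replaces the argument of \cite{approx}.

A literal $q$ is \emph{$d$-decided} if $D\vdash +d\,q$ or $D\vdash -d\,q$,
and $D$ is \emph{$d$-decisive} if all literals are $d$-decided.
We can now read off the containment theorem and its counterpart for individual defeat
(Theorem~4 and Proposition~4 of \cite{approx}).

\begin{corollary} \label{cor:contain}
Let $D$ be a defeasible theory.
If $D$ is $\partial$-decisive then $+\pl\subseteq+\partial$.
If $D$ is $\partial^*$-decisive then $+\pl^*\subseteq+\partial^*$.
\end{corollary}

\begin{proof}
If $D\vdash +\pl q$ then $D\not\vdash -\partial q$, by Theorem~\ref{thm:sound}.
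As $q$ is $\partial$-decided, $D\vdash +\partial q$.
\qed
\end{proof}

Only the literal $q$ itself had to be decided.
Thus, in any theory, $+\pl\subseteq+\partial$ holds if and only if
every literal in $C_{\pl}$ is $\partial$-decided.
A variant of an example in \cite{approx} shows how this can fail.

\begin{example}
Let $D$ consist of the rules
\[
\Rightarrow q \qquad\qquad p\Rightarrow\neg q \qquad\qquad p\Rightarrow p,
\]
with no facts or priorities.
Since $p\notin C_\lambda$, we have $D\vdash +\pl q$.
In $\DL(\partial)$, each of $+\partial p$ and $-\partial p$ requires an earlier occurrence of itself,
so neither is a consequence.
Since $+\partial q$ requires $-\partial p$, and $-\partial q$ requires $+\partial p$,
the literal $q$ is not $\partial$-decided.
\end{example}

\section{Conclusion}

Both main theorems of \cite{approx} follow directly from the inference rules,
provided that conflicts with facts are counted in the case of $\DL(\delta)$ and $\DL(\delta^*)$.
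Under the hypotheses of the substitution theorem, the tests that distinguish the logics coincide.
Containment on $\partial$-decisive theories comes from a property of all theories:
a literal proved by $\DL(\pl)$ is never refuted by $\DL(\partial)$.
Consequently, to use $\DL(\pl)$ as a preprocessor for $\DL(\partial)$,
it suffices to know that the literals it outputs are $\partial$-decided.

\end{document}
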